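# The Error of the CART Decision Tree for Data Streams with Many Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The dsCART algorithm splits a node in two according to the Gini gain and then discards the splitting attribute. Even an infinite stream therefore yields a tree which reads only one bit of each attribute. We ask how fast the error of this tree decreases with the number $D$ of attributes, when these are independent and identically distributed within each class. The Bayes error is then exponentially small, but the error of the tree need not be. For any two mutually absolutely continuous class distributions we determine, up to constants, how many attributes are needed to reach a given error. The decay is exponential if and only if two $\chi^2$ maximization problems have solutions. The errors are always summable in $D$, and no better general bound exists. For exponential attributes whose means have ratio $r>1$, the error is exponentially small if $r<2$, of order $D^{-2}$ if $r=2$, and of order $D^{-(r-1)}$ if $r>2$. Adding noise to the attributes, or adding classes, can turn a polynomially small error into an exponentially small one.

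*Keywords:* Data stream, decision trees, CART, Gini index, rate of convergence

## 1. Introduction

A decision tree assigns one of $K$ classes to a data element described by attributes $a^1,\dots,a^D$. Algorithms for data streams grow the tree by waiting in each leaf until the sample indicates which split the whole stream would select. Their target is thus the greedy tree computed from exact probabilities. We call it the *limiting tree*.

The dsCART algorithm of Rutkowski, Jaworski, Pietruczuk and Duda [14] has an unusual target. As in CART [4], its splits are binary and maximize the Gini gain. As in the Hoeffding tree [7], the splitting attribute is removed from the lists of both children. After a multiway split this removal costs nothing, whereas after a binary split it discards whatever else the attribute could tell. Each threshold is therefore final, and no amount of further data can repair a poor one.

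We ask how accurate the limiting tree is when many informative attributes are available. We take the attributes to be independent and identically distributed given the class. This setting looks favorable: there are no interactions or irrelevant attributes, and a wrong attribute cannot be chosen. To our knowledge the question has not been studied. The closest results are the following.

a) The papers [7, 14], and recently [1, 13], study statistical tests for splitting a node. They do not determine the error of the limiting tree.

b) Kearns and Mansour [10] showed that a weakly informative split reduces the Gini index by a multiple of its square. In our setting their argument bounds the error by $O(1/D)$. Klusowski and Tian [11] obtained a bound of order $1/\text{depth}$ for additive regression. Geometric decay is known when a fixed fraction of the variance can be removed in every node [6, 12]. These are upper bounds under sufficient conditions. The lower bounds in [3, 16] concern Boolean attributes, for which there is no threshold to choose.

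c) CART is known to favor very unbalanced splits [4, 5, 9, 17]. This *end-cut preference* has been studied mainly as an effect of sampling noise. The end cuts found below occur with exact probabilities.

d) In sequential social learning [15], each agent sees a private signal and announces one bit, its guess of the class. Hann-Caruthers, Martynov and Tamuz [8] showed that learning is then subexponential. They found the almost sure growth of the log-odds by following runs of equal announcements, and we borrow this idea in Theorem 3. Our bits are chosen by a different rule, and we need the mean error, for which [8] gives only lower bounds.

Our contribution is as follows.

i. For two classes we give an integral which determines, up to constants, the number of attributes needed for a given error (Theorem 1). It yields a necessary and sufficient condition for exponential decay (Corollary 1).

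ii. We strengthen the $O(1/D)$ bound to summability of the errors and prove that this is best possible (Theorem 2).

iii. We find the exact asymptotics of the error in the polynomial regime (Theorem 3). Exponential and Gaussian attributes both show a phase transition.

iv. We show that the slowdown also affects ordinary CART of limited depth. It can be removed by using entropy, by adding noise, or by adding classes (Proposition 2 and Theorem 4).

Section 2 defines the limiting tree and Section 3 states the main results. Section 4 treats finite samples and binned attributes. Section 5 compares the tree with related ones, Section 6 deals with more classes, and Section 7 concludes. The proofs are in Appendix A.

## 2. The limiting tree

The elements of the stream are independent, and class $k$ has probability $\pi_k>0$. Given class $k$, the attributes are independent with a common law $P_k$ on a set $A$. Throughout the paper the laws $P_k$ are distinct and mutually absolutely continuous.

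A node asks whether an attribute belongs to a set $B$. For nominal attributes, $A$ is countable and $B$ is any subset. For numerical attributes, $A\subseteq\mathbb R$ and $B$ is an open or closed half-line, or a trivial set. Put $b_k=P_k(B)$. The set $\mathcal S$ of all vectors $(b_1,\dots,b_K)$ is compact, because in both cases every sequence of admissible sets has a subsequence converging pointwise to an admissible set.

Consider a node with class fractions $p_1,\dots,p_K$. An unused attribute still has the laws $P_k$ in this node. With $M=\sum_kp_kb_k$, the Gini gain equals

$$g=\frac{\sum_k p_k^2(b_k-M)^2}{M(1-M)},\tag{1}$$

and $g=0$ if $M\in\{0,1\}$. The gain is continuous on $\mathcal S$, so it attains its maximum, which is positive.

The limiting tree uses, in every node, an unused attribute and a set maximizing (1). Ties are broken in an arbitrary fixed way. Since the attributes are exchangeable, we may regard the tree for $D$ attributes as an infinite tree cut at depth $D$. (The description in [14] leaves the last attribute of a path unused. We ignore this shift of $D$ by one.) Let $R_D$ be the error of this tree, with leaves labeled by their majority classes. The sequence $R_D$ is nonincreasing, and we put

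$$N(\epsilon)=\min\{D\ge0: R_D\le\epsilon\}.\tag{2}$$

Except in Section 6 and the proof of Theorem 4, we take $K=2$. Passing to the complement if necessary, we consider only sets with $\delta=b_2-b_1>0$ and call them *splits*. They satisfy $0<b_1<b_2<1$. Let $\tau$ be the largest value of $\delta$, and define

$$u=\frac{b_1(1-b_1)}{\delta^2},\qquad v=\frac{b_2(1-b_2)}{\delta^2}.\tag{3}$$

The numbers $1/u$ and $1/v$ are the two $\chi^2$ divergences between the class-conditional laws of the answer. The law of total variance gives

$$M(1-M)=\delta^2(p_1u+p_2v+p_1p_2),\qquad g=\frac{2p_1^2p_2^2}{p_1u+p_2v+p_1p_2}.\tag{4}$$

Hence a node with odds $z=p_2/p_1$ chooses a split which minimizes $u+zv$. For $z>0$ let

$$V_1(z)=\min(u+zv),\qquad V_2(z)=\min(v+zu),\tag{5}$$

where the minima are over all splits. Both functions are concave and increasing. Let $w_k$ be the left derivative of $V_k$, and put

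$$I_k(\epsilon)=\int_\epsilon^1\frac{w_k(z)}{z}\,dz,\qquad I=I_1+I_2.\tag{6}$$

## 3. Main Results

The function $I$ is computed from a single attribute, yet it determines the accuracy of the whole tree.

**Theorem 1.** *There is a constant $C$, depending only on the laws $P_k$, the priors $\pi_k$ and the type of the attributes, such that for all sufficiently small $\epsilon$*

$$C^{-1}I(C\epsilon)\le N(\epsilon)\le C\,I(\epsilon/C).\tag{7}$$

**Corollary 1.** *The function $w_1$ is bounded if and only if $u$ attains its infimum over all splits. The same holds for $w_2$ and $v$. If both infima are attained, then $R_D=O(e^{-cD})$ for some $c>0$. Otherwise $\ln(1/R_D)=o(D)$.*

*The infimum of $u$ is attained if $\chi^2(P_2\|P_1)<\infty$, and that of $v$ if $\chi^2(P_1\|P_2)<\infty$.*

Proofs: see Appendix A.

**Remark 1.** Suppose that the infimum of $u$ is not attained. In a node where class 2 is rare, the Gini gain then prefers a very small set $B$ in which this class is strongly over-represented. Almost all elements of class 2 remain in the other child, and the attribute has been used up. The purer the node, the smaller the set.

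The next theorem says exactly how slow the decay can be.

**Theorem 2.**

*(a) There is an absolute constant $C$ such that $\sum_{D\ge0}R_D\le C/\tau^2$. In particular, $R_D=o(1/D)$.*

*(b) For every positive, nonincreasing and summable sequence $(\sigma_D)$ there are laws $P_1,P_2$ on $[0,1]$ such that $R_D>\sigma_D$ for all large $D$.*

Proof: see Appendix A.

A positive function $f$ is *regularly varying at $0$ with index $s$* if $f(yz)/f(z)\to y^s$ as $z\to0$, for every $y>0$. We write $\sim$ when a ratio tends to 1, and $\asymp$ when it stays between two positive constants.

**Theorem 3.** *Let $w_2$ be bounded and let $w_1$ be regularly varying at $0$ with index $-\gamma<0$. If $w_1(x_D)\sim\gamma D$, then*

$$R_D\sim\pi_1x_D.\tag{8}$$

**Corollary 2.** *Let $w_2$ be bounded, and let the splits give the pairs $(b_1,b_2)=(\phi(b),b)$, $0<b<b_0$. If $\phi$ is increasing and regularly varying at $0$ with index $r>2$, then*

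$$R_D\sim\pi_1\,\frac{r-2}{r-1}\,D\,\phi\!\left(\frac{r-1}{D}\right).\tag{9}$$

Proofs: see Appendix A.

**Example 1.** Let $P_1$ and $P_2$ be exponential with means $1$ and $r>1$. Then $\phi(b)=b^r$. The density $dP_1/dP_2$ is bounded, so $w_2$ is bounded. For $r<2$ we also have $\chi^2(P_2\|P_1)<\infty$. For $r=2$,

$$u+zv=\frac{2+z}{1-b}+\frac zb-1,\qquad V_1(z)=\left(\sqrt{2+z}+\sqrt z\right)^2-1,$$

so that $w_1(z)\sim\sqrt{2/z}$. Corollary 1, Theorem 3 and Corollary 2 give, respectively,

$$\begin{aligned}
R_D&=O(e^{-cD}) &&\text{if } 1<r<2,\\
R_D&\sim 8\pi_1D^{-2} &&\text{if } r=2,\\
R_D&\sim \pi_1(r-2)\left(\frac{r-1}{D}\right)^{r-1} &&\text{if } r>2.
\end{aligned}\tag{10}$$

The classes become easier to separate as $r$ grows. Nevertheless, the error is exponentially small for $r=1.9$, of order $D^{-2}$ for $r=2$, and of order $D^{-1.1}$ for $r=2.1$.

**Example 2.** Let $P_1$ and $P_2$ be centered normal laws with variances $1$ and $r>1$. Again $dP_1/dP_2$ is bounded. The splits are tails with $0<b<1/2$, and the usual normal tail estimate gives

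$$\phi(b)\sim c_r\,b^r\,(\ln(1/b))^{(r-1)/2}$$

with a constant $c_r>0$. If $r\le2$, then $u\to\infty$ at both ends of the range of $b$. Its infimum is therefore attained, and the decay is exponential. If $r>2$, then (9) gives $R_D\asymp(\sqrt{\ln D}/D)^{r-1}$.

## 4. The dsCART algorithm on finite samples and binned attributes

The dsCART algorithm has a confidence parameter $\alpha$ and a tie breaking parameter $\theta$. In a leaf which has seen $n$ elements, not all of one class, it computes a threshold $t_\alpha/\sqrt n$, where $t_\alpha\to\infty$ as $\alpha\to0$. It makes the empirically best split once this threshold falls below either $\theta$ or the difference between the gains of the two best attributes. The children start with empty counters.

**Proposition 1.** *Fix $D$, a number of attributes larger than $D$, and $\theta\in(0,1)$. Let $\hat R_D$ be the error of the tree grown by dsCART, cut at depth $D$ and labeled by the true majority classes. As $\alpha\to0$, the distance from $\hat R_D$ to the set of values of $R_D$, over all ways of breaking ties, tends to $0$ in probability.*

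Proof: see Appendix A.

In [14] numerical attributes are divided into bins. With finitely many values, Corollary 1 guarantees exponential decay in the end. However, the polynomial regime can last for a number of attributes which is exponential in the number of bins.

**Example 3.** In Example 1 take $r>2$ and allow only the thresholds $1,2,\dots,m$. There is a constant $c>0$, depending on $r$ and the priors but not on $m$, such that

$$R_D\ge c\,D^{-(r-1)}\qquad\text{for }1\le D\le c\,e^{m/r}.\tag{11}$$

This is also proved in Appendix A.

## 5. Comparison with other trees

Following [10], consider the potential $\sqrt{p_1p_2}$, which bounds the error in a node. Its mean over the two children equals its value in the parent multiplied by

$$\rho(b_1,b_2)=\sqrt{b_1b_2}+\sqrt{(1-b_1)(1-b_2)}\le1-\tfrac12(b_2-b_1)^2.\tag{12}$$

A tree which applies the same split with $\delta=\tau$ to every attribute thus has error at most $(1-\tau^2/2)^D$. So one bit per attribute always suffices for exponential decay, and the slow rates come from the choice of that bit.

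**Proposition 2.**

*(a) Replace the Gini gain by the information gain. If both Kullback–Leibler divergences between $P_1$ and $P_2$ are finite, then the error of the limiting tree decays exponentially. This covers Examples 1 and 2 for all $r$.*

*(b) Keep the Gini gain, but replace each attribute value, independently with a fixed probability in $(0,1)$, by a draw from $(P_1+P_2)/2$. Then the error decays exponentially.*

*(c) In Example 1, allow attributes to be reused, as in ordinary CART. The Gini tree of depth $d\le D$ then has the error $R_d$ of a limiting tree.*

Proof: see Appendix A.

By (b), corrupting the data improves the tree in all the slow cases, once $D$ is large. By (c), formula (10) also describes the error of ordinary CART as a function of its depth. Ordinary CART can go on splitting beyond depth $D$, whereas dsCART cannot.

## 6. More than two classes

**Theorem 4.** *For any $K$, the error $R_D$ decays exponentially in each of the following cases:*

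*(a) $\chi^2(P_k\|P_j)<\infty$ for all $j,k$;*

*(b) $P_1,\dots,P_K$ are exponential with means $1,\nu,\dots,\nu^{K-1}$, where $1<\nu<2$.*

Proof: see Appendix A.

**Example 4.** For two exponential classes with means $1$ and $3$, formula (10) gives $R_D\sim4\pi_1/D^2$. Add a third class with mean $\sqrt3$, which is harder to tell from either of them than they are from each other. The error on all three classes together is now exponentially small.

## 7. Conclusions

For two classes and conditionally independent, identically distributed attributes, we determined how the error of the limiting dsCART tree depends on the number of attributes. The rate is governed by the integral (6) and ranges from exponential to barely summable. The slow rates belong to the tree which the splitting tests try to reproduce, so sharper tests cannot remove them.

Our results take the limit $\alpha\to0$ before $D\to\infty$. For three or more classes we have only sufficient conditions for exponential decay, and we do not know whether the errors are always summable.

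## Appendix A.

Let $\mathbb P_k$ and $\mathbb E_k$ refer to an element of class $k$, and let $Z_t$ be the odds in the node which it reaches at depth $t$. A step into $B$ multiplies the odds by $b_2/b_1$, and a step into the complement multiplies them by $(1-b_2)/(1-b_1)$. Thus $Z_t$ is a martingale under $\mathbb P_1$, and $1/Z_t$ is a martingale under $\mathbb P_2$. Moreover,

$$R_D=\pi_1\mathbb E_1\min(1,Z_D).\tag{A.1}$$

If a split is optimal at odds $z$, then $u+z'v\ge V_1(z')$ for all $z'$, with equality at $z'=z$. Together with the concavity and positivity of $V_1$, this gives

$$w_1(z')\le v\le w_1(z)\ \ (z'>z),\qquad u\le V_1(z),\qquad zw_1(z)\le V_1(z).\tag{A.2}$$

In particular $w_1>0$. The split with $\delta=\tau$ shows that $V_1(1)\le1/(2\tau^2)$.

Every split satisfies $u\ge b_1/\delta$ and $v\ge(1-b_2)/\delta$. Therefore

$$\frac1{1+u+v}\le\delta\le\ln\frac{1-b_1}{1-b_2}\le\frac{\delta}{1-b_2}=\frac{b_2}{\delta v}\le\frac{1+u}{v}.\tag{A.3}$$

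All these statements have counterparts with the classes exchanged. Finally, put

$$h_k=w_k+2\tau^{-2},\qquad J_k(\epsilon)=\int_\epsilon^1\frac{h_k(z)}z\,dz.$$

By (A.2), a split which is optimal at $z\le1$ satisfies $1+u+v\le h_1(z)$.

**Lemma 1.** *Let $\xi$ equal $b_1/b_2$ with probability $b_2$, and $(1-b_1)/(1-b_2)$ otherwise. Put $\kappa=1/(24(1+u+v))$. Then $\mathbb E\sqrt{1+x\xi}\le e^{-\kappa}\sqrt{1+x}$ for all $x\ge1$.*

*Proof.* The ratio $\mathbb E\sqrt{1+x\xi}/\sqrt{1+x}$ equals $\mathbb E\sqrt{1+y(\xi-1)}$, where $y=x/(1+x)\ge1/2$. This is a concave function of $y$ with derivative $0$ at $y=0$, so it is nonincreasing. Hence the ratio is at most $\mathbb E\sqrt\zeta$, where $\zeta=(1+\xi)/2$.

We have $\mathbb E\zeta=1$. Also $\zeta\ge1/2$, so $(1+\sqrt\zeta)^2\le6\zeta$. With $\bar b=(b_1+b_2)/2$,

$$1-\mathbb E\sqrt\zeta=\frac12\,\mathbb E\frac{(\zeta-1)^2}{(1+\sqrt\zeta)^2}\ge\frac1{12}\,\mathbb E\frac{(\zeta-1)^2}{\zeta}=\frac{\delta^2}{48\,\bar b(1-\bar b)}=\frac1{12(1+2u+2v)}\ge\kappa.$$

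The last equality is (4) with $p_1=p_2=1/2$. □

**Lemma 2.** *Let $\epsilon_1,\epsilon_2\in(0,1]$ and $D\ge96\max_kJ_k(\epsilon_k)$. Then, for all priors,*

$$R_D\le15(\pi_1\epsilon_1+\pi_2\epsilon_2).$$

*Proof.* We first bound the number $T_1$ of times $t\ge0$ at which $Z_t\le1$, for an element of class 2. Put $Y_t=1/Z_t$, let $\kappa_t$ be the value of $\kappa$ at depth $t$, and define

$$S_j=\sum_{t\ge0}\kappa_t\mathbf 1\{Y_t\ge e^j\},\qquad j=0,1,\dots$$

By Lemma 1 when $Y_t\ge e^j$, and by Jensen's inequality otherwise, the process

$$\sqrt{1+Y_te^{-j}}\ \exp\Big(\sum_{s<t}\kappa_s\mathbf 1\{Y_s\ge e^j\}\Big)$$

is a supermartingale under $\mathbb P_2$. Hence $\mathbb E_2e^{S_j}\le1+Y_0e^{-j}/2$. Markov's inequality for $e^{S_j}-1$ gives

$$\mathbb P_2(S_j>s)\le Y_0e^{-j-s}\qquad(s\ge1).\tag{A.4}$$

Let $\ell=\max(0,\lfloor\ln(1/\epsilon_1)\rfloor-1)$. Consider the event that $Y_t<e^\ell$ for all $t$ and $S_j\le2(\ell-j)$ for all $0\le j<\ell$. By the maximal inequality for nonnegative martingales and by (A.4), it fails with probability at most

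$$Y_0e^{-\ell}\Big(1+\sum_{i\ge1}e^{-i}\Big)\le2e^2Y_0\epsilon_1\le15Y_0\epsilon_1.$$

Put $H_j=h_1(e^{-j-1})$ for $j\ge0$, and $H_{-1}=0$. This sequence is nondecreasing. Each time $t$ with $e^j\le Y_t<e^{j+1}$ contributes at least $1/(24H_j)$ to $S_j-S_{j+1}$. On the above event $S_\ell=0$, so summation by parts gives

$$T_1\le24\sum_{j=0}^{\ell-1}H_j(S_j-S_{j+1})=24\sum_{j=0}^{\ell-1}(H_j-H_{j-1})S_j\le48\sum_{j=0}^{\ell-1}H_j\le48J_1(\epsilon_1).$$

In the last step we bounded $H_j$ by the integral of $h_1(z)/z$ over $[e^{-j-2},e^{-j-1}]$. Since $Y_0=\pi_1/\pi_2$, we obtain

$$\pi_2\mathbb P_2(T_1>D/2)\le15\pi_1\epsilon_1.$$

Symmetrically, the number $T_2$ of times at which $Z_t\ge1$ satisfies $\pi_1\mathbb P_1(T_2>D/2)\le15\pi_2\epsilon_2$.

Label a node at depth $D$ with class 1 if more than $D/2$ of the odds $Z_0,\dots,Z_D$ on its path are at most 1, and with class 2 otherwise. An error on class 2 requires $T_1>D/2$, and an error on class 1 requires $T_2>D/2$. Labeling by the majority class is at least as good. □

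**Lemma 3.** *Put $C_1=1+V_1(2Z_0)$ and $C_2=\exp(C_1/w_1(2Z_0))$. If $R_D\le\epsilon<\pi_1/2$, then*

$$C_1D\ge\int_{2C_2\epsilon/\pi_1}^{C_2Z_0}\frac{w_1(z)}z\,dz.$$

*Proof.* By the maximal inequality, the event $G$ that $Z_t<2Z_0$ for all $t$ has $\mathbb P_1(G)\ge1/2$. Let $v_t$ be the value of $v$ at depth $t$. On $G$, formulas (A.2) and (A.3) give

$$\ln(Z_t/Z_{t+1})\le C_1/v_t\le\ln C_2.$$

Define the decreasing function $\Psi(z)=\int_z^{Z_0}w_1(C_2x)\,dx/x$. If $Z_{t+1}<x<Z_t$, then $C_2x>Z_t$, and so $w_1(C_2x)\le v_t$. Hence $\Psi(Z_t)$ grows by at most $C_1$ per step, and $\Psi(Z_D)\le C_1D$ on $G$.

By (A.1), some path in $G$ has $Z_D\le2\epsilon/\pi_1$. Therefore $\Psi(2\epsilon/\pi_1)\le C_1D$, which is the claim. □

**Proof of Theorem 1.** Since $w_k\ge w_k(1)>0$ on $(0,1]$, we have $J_k=O(I_k)$, and $I_k(\epsilon)\to\infty$ as $\epsilon\to0$. Lemma 2 gives

$$N(\epsilon)\le1+96\max_kJ_k(\epsilon/15),\tag{A.5}$$

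which proves the upper bound. Lemma 3 and its counterpart give $N(\epsilon)\ge cI_k(C\epsilon)$ for both $k$ and all small $\epsilon$. Adding these two inequalities proves the lower bound. □

**Proof of Corollary 1.** Suppose that a split with values $(u^*,v^*)$ minimizes $u$. Every optimal split then has $v\le v^*$, so $w_1\le v^*$ by (A.2).

Conversely, let $w_1$ be bounded and take optimal splits as $z\to0$. By (A.2) and (A.3), their values of $\delta$ stay away from $0$. A subsequence therefore converges in $\mathcal S$ to a split, and this split has $u\le V_1(0+)=\inf u$.

If $w_1+w_2$ is bounded, then $I(\epsilon)=O(\ln(1/\epsilon))$. Otherwise, by monotonicity, $I(\epsilon)/\ln(1/\epsilon)\to\infty$. The two claims about $R_D$ follow from (7), using $D\ge N(R_D)$ and $R_D\to0$ in the second case.

If $\chi^2(P_k\|P_j)<\infty$, the Cauchy–Schwarz inequality gives

$$(P_k(E)-P_j(E))^2\le P_j(E)\int_E\Big(\frac{dP_k}{dP_j}-1\Big)^2dP_j=o(P_j(E))\quad\text{as }P_j(E)\to0.\tag{A.6}$$

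Let $\chi^2(P_2\|P_1)<\infty$ and take a minimizing sequence for $u$. If $\delta\to0$ along a subsequence, then $b_1(1-b_1)=u\delta^2\to0$. Applying (A.6) to $B$ or its complement gives $u\to\infty$, a contradiction. So $\delta$ stays away from $0$, and compactness gives a minimizer. The argument for $v$ is symmetric. □

For Theorem 2(b) we need distributions with a prescribed function $V_1$.

**Lemma 4.** *Let $V$ be concave on $(0,\infty)$, with $V(z)\ge1+z$. Then $V_1=V$ for some numerical attribute on $[0,1]$.*

*Proof.* Let $\mathcal E$ be the set of all $(b_1,b_2)\in[0,1]^2$ such that

$$b_1(1-b_1)+zb_2(1-b_2)-V(z)(b_2-b_1)^2\ge0\quad\text{for all }z>0.\tag{A.7}$$

It is compact and convex, and it contains the diagonal. Its points above the diagonal satisfy $u+zv\ge V(z)$ for all $z$. For them $u,v\ge1$, and so $0<b_1<b_2<1$.

The function $F(x)=\max\{y:(x,y)\in\mathcal E\}$ is concave and upper semicontinuous, hence continuous. It satisfies $F(0)=0$, $F(1)=1$, and $x\le F(x)<1$ for $x<1$. By concavity its slope is positive on $(0,1)$. Let $P_1$ be uniform and let $P_2$ have distribution function $F$. These laws are mutually absolutely continuous. Every split gives a pair $(x,F(x))\in\mathcal E$, so $V_1\ge V$.

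Fix $z_0$ and let $u_0+zv_0$ be a supporting line of $V$ at $z_0$. Then $u_0,v_0\ge1$. Put

$$\delta=\big(1+2(u_0+v_0)+(u_0-v_0)^2\big)^{-1/2},\qquad b_1=\frac{1+\delta(u_0-v_0-1)}2,\qquad b_2=b_1+\delta.$$

Direct expansion gives $b_1(1-b_1)=u_0\delta^2$ and $b_2(1-b_2)=v_0\delta^2$. Thus $(b_1,b_2)\in\mathcal E$, with equality in (A.7) at $z_0$.

As a function of the second coordinate, the left side of (A.7) at $z_0$ is concave, positive at $b_1$ and zero at $b_2$. It is therefore negative beyond $b_2$, so $F(b_1)=b_2$. Hence this pair comes from a split, and $V_1(z_0)=V(z_0)$. □

**Proof of Theorem 2.** (a) Since $R_D$ is nonincreasing, $\sum_DR_D=\int_0^1N(\epsilon)\,d\epsilon$. By Fubini's theorem,

$$\int_0^1J_k(\epsilon)\,d\epsilon=\int_0^1h_k(z)\,dz\le V_k(1)+2\tau^{-2}\le\tfrac52\tau^{-2}.$$

Integrating (A.5) gives $\sum_DR_D\le1+7200\,\tau^{-2}$. A nonincreasing summable sequence is $o(1/D)$.

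(b) The function $n(z)=\#\{D\ge0:\sigma_D\ge z\}$ is nonincreasing and integrable on $(0,\infty)$. So is $\tilde n(z)=n(z)\big(\int_0^zn\big)^{-1/2}$, and $\tilde n/n\to\infty$ at $0$. Put

$$w(z)=1+\sum_{j\ge1}j^{-3}\,\tilde n(z/j).$$

Then $w$ is nonincreasing and $w-1$ is integrable. For every fixed $C$, the term with an index $j\ge C$ shows that $w(Cz)/n(z)\to\infty$ as $z\to0$.

Apply Lemma 4 to $V(z)=1+\int_0^zw$. By Theorem 1, for small $\epsilon$,

$$N(\epsilon)\ge C^{-1}I_1(C\epsilon)\ge C^{-1}w(2C\epsilon)\ln2\ge n(\epsilon).$$

Since $n(\sigma_D)\ge D+1$, we get $N(\sigma_D)>D$ for large $D$. This means that $R_D>\sigma_D$. □

**Proof of Theorem 3.** We use two facts from [2, Section 1.5]. Karamata's theorem gives $I_1(z)\sim w_1(z)/\gamma$. A regularly varying function with nonzero index has an asymptotic inverse, which is unique up to $\sim$ and regularly varying with the reciprocal index. We may therefore take $x_D=I_1^{-1}(D)$. This sequence is decreasing and regularly varying at infinity with index $-1/\gamma$.

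*Step 1: splits in nearly pure nodes.* Let $z\to0$. By (A.2), optimal splits have $u=O(1)$ and $v\sim w_1(z)\to\infty$. Hence $\delta\to0$ and $b_1\le u\delta\to0$. Now (3) gives

$$b_2\sim\delta\sim1/w_1(z),\qquad b_1=O(\delta^2).\tag{A.8}$$

*Step 2: runs.* The *run* from a node $L$ is the path $L=L_0,L_1,\dots$ which always takes the complement of $B$. Let $z_t$ be the odds in $L_t$, and let $L_t'$ be the other child of $L_t$.

By (A.2) and (A.3), the odds $z_t$ decrease and cannot have a positive limit. By (A.8), $\ln(z_t/z_{t+1})\sim1/w_1(z_t)$. Thus $I_1(z_{t+1})-I_1(z_t)\to1$, and $I_1(z_t)\sim t$. Along every run, therefore,

$$z_t\sim x_t,\qquad b_2\sim1/(\gamma t).\tag{A.9}$$

For small $z_t$ we have $\delta\le z_t^{\gamma/2}$. Hence

$$b_1=O\big(\delta z_t^{\gamma/2}\big)=O\big(z_t^{\gamma/2}-z_{t+1}^{\gamma/2}\big).$$

Summing over $t$, an element of class 1 in a node with small odds $z$ leaves the run from that node with probability $O(z^{\gamma/2})$.

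Under $\mathbb P_1$ the martingale $Z_t$ converges. Its limit is $0$, by (A.1) and $R_D\to0$. So the probability of a step into $B$ after time $t$ tends to $0$, and almost surely there are only finitely many such steps. By (A.9), $Z_D/x_D\to1$ almost surely. Fatou's lemma in (A.1) gives $\liminf R_D/x_D\ge\pi_1$.

*Step 3: the upper bound.* Let $\mu_k(L)$ be the probability that an element has class $k$ and reaches $L$, and put $\mu=\mu_1+\mu_2$. Let $R_n(L)$ be the sum of $\min(\mu_1,\mu_2)$ over the nodes $n$ levels below $L$.

Apply Lemma 2 to the subtree of $L$, with $J_k(\epsilon_k)=n/96$. Since $J_1=O(I_1)$ and $w_2$ is bounded, we obtain

$$R_n(L)\le C\big(\mu_1(L)x_n+\mu_2(L)e^{-cn}\big),\tag{A.10}$$

with constants independent of $L$ and $n$. In particular, $\lambda(L)=\limsup_nR_n(L)/x_n$ is at most $C\mu_1(L)$.

Decomposing along the run from $L$ gives

$$R_n(L)\le\mu_1(L_n)z_n+\sum_{t<n}R_{n-t-1}(L'_t).$$

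Divide by $x_n$ and fix $\eta\in(0,1/2)$. There are three contributions.

- By (A.9), the first term tends to $\mu_1(L)-\sum_t\mu_1(L_t')$.
- By (A.10), each term with $t\le(1-\eta)n$ is at most $C_\eta\,\mu(L_t')$. These bounds are summable, since the nodes $L'_t$ are disjoint. By the reverse Fatou lemma, this part has upper limit at most $\sum_t\lambda(L'_t)$.
- For $t>(1-\eta)n$ we use $R_{n-t-1}(L'_t)\le\mu_2(L'_t)=O(x_t/t)$, which follows from (A.9). This part has upper limit $O(\eta)$.

Letting $\eta\to0$, we obtain

$$\lambda(L)-\mu_1(L)\le\sum_t\big(\lambda(L_t')-\mu_1(L'_t)\big).$$

Iterate this inequality $j$ times from the root, and use $\lambda\le C\mu_1$. The result is

$$\limsup_D R_D/x_D-\pi_1\le C\pi_1\,\mathbb P_1(\text{at least }j\text{ steps into }B).$$

By Step 2, the right side tends to $0$ as $j\to\infty$. □

**Proof of Corollary 2.** As $b\to0$ we have $u\sim\phi(b)/b^2\to0$ and $v\sim1/b$. Hence $V_1(0+)=0$. Since $u\ge\phi(b)$, the optimal $b$ tends to $0$ as $z\to0$.

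Put $\omega=zb/\phi(b)$ for the optimal $b$. Comparing $b$ with $yb$, for a fixed $y>0$, gives

$$1+\omega\le(1+o(1))\,(y^{r-2}+\omega/y).$$

The choice $y=2$ shows that $\omega$ is bounded. For any limit point of $\omega$, the function $y^{r-2}+\omega/y$ is minimal at $y=1$, which forces $\omega=r-2$. Thus $z\sim(r-2)\phi(b)/b$.

By asymptotic inversion and (A.2), $w_1(z)\sim1/b$ is regularly varying with $\gamma=1/(r-1)$. The point $x_D$ corresponds to $b\sim(r-1)/D$, and (8) becomes (9). □

**Proof of Proposition 1.** Gains lie in $[0,1]$ and $\theta<1$, so no leaf is split before it has seen $t_\alpha^2$ elements. Tie breaking ensures that every leaf of positive probability at depth less than $D$ is eventually split.

Given the past, the elements reaching a new leaf are independent draws from its distribution. Consider the frequencies of the events "the class is $k$ and $a^i\in B$". By the law of large numbers and the Glivenko–Cantelli theorem within each class, their largest deviation from the true probabilities, over all $k,i,B$ and $n\ge t_\alpha^2$, tends to $0$ in probability. This holds uniformly in the class fractions. The gain is a uniformly continuous function of the $2\times2$ table of probabilities. Hence, for every $\eta>0$, with probability tending to 1 all the splits considered have a true gain within $\eta$ of the maximum.

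Now take any sequence of such trees with $\eta\to0$. By compactness of $\mathcal S$, the pairs $(b_1,b_2)$ in all nodes converge along a subsequence. The limit is optimal at the root. Optimal splits have $0<b_1<b_2<1$, so the class fractions in the children converge to positive values. By induction, the limit is optimal in every node. The error is a continuous function of the pairs, which proves the claim. □

**Proof of (11).** All constants below are independent of $m$. The available values of $b$ are $e^{-i/r}$ for $1\le i\le m$. For them $u\asymp b^{r-2}$ and $v\asymp1/b$. In particular, the constants $C_1$ and $C_2$ of Lemma 3 are bounded.

For $z\le1$ choose an available $b_*\asymp\max(z^{1/(r-1)},e^{-m/r})$. It gives $V_1(z)=O(b_*^{r-2})$, so the optimal $b$ is $O(b_*)$. By (A.2),

$$w_1(z)\ge c\min\big(z^{-1/(r-1)},\,e^{m/r}\big).$$

If $R_D$ exceeds a small constant, then (11) is trivial. Otherwise, take $\epsilon=R_D$ in Lemma 3 and restrict the integral to the interval from its lower limit to twice that limit. This gives $D\ge c'\min(R_D^{-1/(r-1)},e^{m/r})$, which implies (11). □

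**Proof of Proposition 2.** (a) By (12), it suffices to show that $\delta$ stays away from $0$ over all nodes. By symmetry, consider nodes with $p_2\le1/2$. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. The information gain is

$$p_1\mathrm{kl}(b_1\|M)+p_2\mathrm{kl}(b_2\|M)=p_2\mathrm{kl}(b_2\|b_1)-\mathrm{kl}(M\|b_1).$$

By Pinsker's inequality, the split with $\delta=\tau$ gains at least $p_2\tau^2/2$. The chosen split therefore has $\mathrm{kl}(b_2\|b_1)\ge\tau^2/2$.

Suppose that $\delta\to0$ along a sequence of such splits. Then one side $E$ of the split has $P_1(E)\to0$, and the contribution of the other side to $\mathrm{kl}(b_2\|b_1)$ tends to $0$. With $\Lambda=dP_2/dP_1$, the log-sum inequality bounds the contribution of $E$ by $\int_E\Lambda\ln\Lambda\,dP_1$, which also tends to $0$. This is a contradiction.

(b) The corrupted laws are distinct and have bounded densities with respect to each other. Corollary 1 applies.

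(c) A node is a box, so the attributes remain independent within each class. A used attribute is conditioned on an interval with endpoints $s$ and $s+h$. In both classes it has the law of $s+(X\bmod h)$, or of $s+X$ if $h=\infty$, where $X$ is an unused attribute. Any split of it thus gives a pair $(P_1(E),P_2(E))$ for some Borel set $E$.

By the Neyman–Pearson lemma, the right half-line with the same $b_1$ has at least as large a value of $b_2$. For fixed $b_1$, both $u$ and $v=(b_2/\delta)\cdot((1-b_2)/\delta)$ strictly decrease in $b_2$. So, while an unused attribute remains, the optimal pairs are exactly those of the limiting tree. These pairs determine the error. □

**Proof of Theorem 4.** In a given node let $j$ be a most frequent class, and put

$$q=1-p_j,\qquad\beta=\max_k\frac{p_k|b_k-b_j|}{q},\qquad\Phi=\sum_{k<l}\sqrt{p_kp_l}.$$

Then $q\le\Phi\le K^2\sqrt q$. Let $k$ attain the maximum defining $\beta$. By (12), the split decreases the mean of $\Phi$ by at least

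$$\tfrac12\sqrt{p_jp_k}\,(b_k-b_j)^2\ge\tfrac12\sqrt{q/K}\,\beta^2\ge\tfrac12K^{-5/2}\beta^2\,\Phi.$$

It therefore suffices to show that $\beta$ stays away from $0$.

A second most frequent class $l$ has $p_l\ge q/K$. A fixed set separating $P_l$ from $P_j$ shows, by (1), that the optimal gain is at least $cq^2$. On the other hand, $|M-b_j|\le Kq\beta$, so the numerator of (1) is $O(q^2\beta^2)$. Name the sides of the split so that $M\le1/2$. Then $M=O(\beta^2)$, and hence

$$b_j=O(\beta^2),\qquad p_kb_k=O(\beta^2).\tag{A.11}$$

Suppose that $\beta\to0$ along a sequence of nodes, on which we may take $j$ and $k$ fixed. Note that $\beta>0$, since the gain is positive. If $\chi^2(P_k\|P_j)<\infty$, then (A.6) gives $\beta^2\le(b_k-b_j)^2=o(b_j)$, contradicting (A.11). This proves (a), and it settles the case $|k-j|=1$ of (b).

It remains to treat $|k-j|\ge2$ in (b). The logarithm of an exponential variable has a log-concave density, with the logarithm of the mean as a location parameter. Convolutions of log-concave functions are log-concave. So the probability of any interval is log-concave in the class index, and hence the sequence $\tilde p_i=p_i/\pi_i$ is log-concave in every node.

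For $k\ge j+2$ this gives $\tilde p_j\tilde p_k\le\tilde p_{j+1}\tilde p_{k-1}$, so $p_k=O(q^2)$. The same bound holds for $k\le j-2$. By (A.11), eventually $|b_k-b_j|\ge\beta>b_j$, which forces $b_k>b_j$. Therefore

$$\beta^2\le\frac{p_k^2b_k^2}{q^2}=O(p_kb_k^2)=O(\beta^2b_k).$$

But $b_j\to0$ implies $b_k\to0$, by absolute continuity. This is a contradiction. □
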